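# A Polynomial Dictionary of Cuts - Convex and Submodular Balancing with No Loss in the Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

The tight relaxations of Hein and Setzer allow any convex or submodular balancing function in a graph cut criterion. Known approximation algorithms for such criteria may return a heavier cut than the optimal one. We show that the entire loss can be moved into the balancing term, for all of these criteria at once. For every weighted graph we compute in polynomial time a dictionary of cuts such that every cut is a signed sum of members which are no heavier than itself and whose total weight is larger only by a factor $O(\log^6 n)$. This combines the guarantee of Gomory-Hu trees with, up to the exponent, that of Räcke's decomposition. It yields polylogarithmic approximations, with no violation of the cut budget, for maximizing any symmetric submodular function and for the budgeted multicut problem.

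## 1 Introduction

A balanced graph cut criterion trades the weight $\mathrm{cut}(A)$ of a partition $(A,\overline A)$ against a balancing term $\hat S(A)$. Hein and Setzer [11] proved that $\mathrm{cut}(A)/\hat S(A)$ has a tight continuous relaxation for every non-negative symmetric $\hat S$. This includes hard constraints $\hat S(A)\ge K$, which correspond to balancing functions with values in $\{0,1\}$. The relaxations are non-convex, however, and are solved only locally. Methods with global guarantees, based on linear programs [14], semi-definite programs [3, 4] or trees [17], lose a factor in the cut. If the cut has to respect a budget, they lead to bicriteria algorithms which exceed it [19, 7]. The algorithms of [8, 6] respect the budget for cardinality constraints, but take time exponential in it.

We ask whether, for a general balancing function, one can pay only in the balancing term and nothing in the cut. Since $\hat S$ may be available only through its values, this is a question about the graph: can all its cuts be assembled from a short list of cuts without ever using a heavier one? Two classical results give half of an answer each. With a Gomory-Hu tree [10], the indicator vector $\mathbf 1_A$ is, up to a constant, a signed sum of cuts of weight at most $\mathrm{cut}(A)$, but there can be on the order of $n$ terms. With Räcke's trees [17], the terms have total weight $O(\log n)\,\mathrm{cut}(A)$, but a single term can be heavier than $A$.

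Our main result, Theorem 4.1, achieves both properties with one polynomial-time computable list, at the price of a higher power of $\log n$. As a consequence,

$$\max\{\hat S(A)\mid \mathrm{cut}(A)\le\lambda\}\tag{1}$$

can be approximated within $O(\log^6 n)$ for every symmetric submodular $\hat S$. For the budgeted multicut problem, for which Engelberg, Könemann, Leonardi and Naor [7] gave a bicriteria algorithm, we obtain the factor $O(\log^4 n)$. We know of no earlier polylogarithmic guarantee for either problem on general graphs that keeps the budget. The results are theoretical, and neither the exponents nor the running times are optimized.

## 2 Balancing Functions, Cut Trees and Region Growing

Throughout, $G=(V,W)$ is a connected undirected graph with $n\ge2$ vertices and non-negative integer weights $w_{ij}$ written in binary. We abbreviate $\mathrm{cut}(A)=\sum_{i\in A,j\notin A}w_{ij}$ and $\delta_A(i,j)=|\mathbf 1_A(i)-\mathbf 1_A(j)|$. Both $\mathrm{cut}(A\cup B)$ and $\mathrm{cut}(A\setminus B)$ are at most $\mathrm{cut}(A)+\mathrm{cut}(B)$. For $f\in\mathbb R^V$ we have the co-area formula

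$$\sum_{i<j}w_{ij}|f_i-f_j|=\int_{-\infty}^{\infty}\mathrm{cut}(\{i\mid f_i>t\})\,dt.\tag{2}$$

**Definition 2.1** *A set function $\hat S$ is a **convex balancing function** if $\hat S(A)=S(\mathbf 1_A)$ for a seminorm $S$ on $\mathbb R^V$ with $S(\mathbf 1)=0$.*

This is the first condition of [11, Theorem 3.1]. Through the Lovász extension, it covers every symmetric submodular $\hat S$ with $\hat S(\emptyset)=0$, see [11, Proposition 2.2].

**Definition 2.2** *A family $\mathcal F$ of subsets of $V$ **separates $P$ from $Q$ at cost $C$** if there are coefficients $c_B\ge0$ with*

$$\sum_{B\in\mathcal F}c_B\,\mathrm{cut}(B)\le C\qquad\text{and}\qquad\sum_{B\in\mathcal F}c_B\,\delta_B(i,j)\ge1\quad\text{for all } i\in P,\ j\in Q.$$

By truncation one can always assume $c_B\le1$.

We use three known results. For an edge $e$ of a rooted tree on $V$, let $V_e$ be the set of vertices below $e$. Cuts always refer to the weights of $G$.

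**Theorem 2.1 ([17], see also [21, Chapter 15])** *One can compute in polynomial time $n^{O(1)}$ rooted trees on $V$ and a probability distribution over them such that, with $\beta=O(\log n)$, every $A\subset V$ satisfies*

$$\mathbb E_T\sum_{e=ij\in T}\delta_A(i,j)\,\mathrm{cut}(V_e)\le\beta\,\mathrm{cut}(A).$$

**Theorem 2.2 ([10], see also [18, Section 15.4])** *Given a non-empty set of terminals in a weighted graph, one can compute in polynomial time a tree on the terminals and a partition of the vertices into bags, each containing one terminal, with the following property. For every tree edge $rr'$, the union of the bags on one side of it is a minimum $r$-$r'$ cut.*

**Lemma 2.1 (Region growing [14, 9])** *Let $\ell_{ij}\ge0$ be symmetric lengths with $\sum_{i<j}w_{ij}\ell_{ij}\le F$, let $Y\subset V$ and let $\rho>0$. One can compute in polynomial time at most $|Y|$ sets which cover $Y$, each lying within shortest-path distance $\rho$ of a vertex of $Y$, and whose cuts sum to $O(F\log n/\rho)$.*

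## 3 Separation without Exceeding the Cut

In this section we construct a polynomial family which separates every set $A$ from its complement, using only members that are no heavier than $A$. We begin with the case where the position of $A$ is roughly known. Improving an approximate partition is the subject of [1], and in [2] it leads to $(1+\epsilon)$-approximations when small sets expand well. Here the graph is arbitrary and the $\epsilon$ has to be removed.

### 3.1 A Lifted Linear Program

Fix disjoint sets $P,Q\subset V$ and numbers $\lambda,\Gamma>0$. Let $\mathcal L$ be a family of sets of cut at most $\lambda$, each contained in $P$ or in $Q$. We are interested in sets which avoid $P$ and contain $Q$, up to errors that $\mathcal L$ covers at cost $\Gamma$. Accordingly, let $\mathcal K$ be the polytope of all $g\in[0,1]^V$ for which there are $c_L\ge0$ with

$$\sum_{L\in\mathcal L}c_L\,\mathrm{cut}(L)\le\Gamma,\qquad \sum_{L\ni i}c_L\ge g_i\ \ (i\in P),\qquad \sum_{L\ni i}c_L\ge1-g_i\ \ (i\in Q).$$

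We call $c$ a *certificate* of $g$.

The variable of the program $\mathrm{LP}(\lambda)$ is a symmetric matrix $X\in\mathbb R^{V\times V}$ with rows $X_i$. Writing $h_i=X_{ii}$ and $d_{ij}=h_i+h_j-2X_{ij}$, its constraints are

$$0\le h_i\le1,\qquad X_i\in h_i\,\mathcal K,\qquad h-X_i\in(1-h_i)\,\mathcal K,$$

$$d_{ik}\le d_{ij}+d_{jk},\qquad \sum_{i<j}w_{ij}d_{ij}\le\lambda .$$

With scaled certificates as additional variables, this is a linear program of polynomial size. The first line is one round of the Lovász-Schrijver lift [15] and plays the role of the spreading constraints in [4]. Every solution has $0\le X_{ij}\le\min\{h_i,h_j\}$. Together with the convexity of $\mathcal K$ this gives

$$h\in\mathcal K,\qquad |h_i-h_j|\le d_{ij},\qquad X_{ij}\ge h_i-d_{ij}.\tag{3}$$

The program is invariant under the *reflection* which exchanges $P$ and $Q$ and replaces $X_{ij}$ by $1-h_i-h_j+X_{ij}$. The reflection turns $h$ into $\mathbf 1-h$ and leaves $d$ unchanged.

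We will pay for every dyadic scale on which $h$ takes values. The following procedure limits the number of scales.

> **Algorithm Separate$(\lambda)$**
>
> 1. Initially no vertex is fixed.
> 2. **While** there are an unfixed vertex $i$ and $b\in\{0,1\}$ such that $\mathrm{LP}(\lambda)$ with the fixed values and $h_i=b$ is infeasible, fix $h_i=1-b$.
> 3. **If** $\mathrm{LP}(\lambda)$ with the fixed values is infeasible, **fail**.
> 4. For each unfixed $i$ and each $b\in\{0,1\}$, take a solution with the fixed values and $h_i=b$. Let $X$ be their average. If all vertices are fixed, let $X$ be any solution with these values.
> 5. **Output** the family obtained from $X$ by Proposition 3.1 below.

**Lemma 3.1** *If some $A$ satisfies $\mathbf 1_A\in\mathcal K$ and $\mathrm{cut}(A)\le\lambda$, then Separate$(\lambda)$ does not fail. Whenever it does not fail, $X$ solves $\mathrm{LP}(\lambda)$ and*

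$$h_i\in\{0,1\}\cup\Big[\frac1{2n},\,1-\frac1{2n}\Big]\qquad\text{for all } i\in V.\tag{4}$$

**Proof:** The matrix $\mathbf 1_A\mathbf 1_A^T$ solves $\mathrm{LP}(\lambda)$. By induction every fixed value agrees with $\mathbf 1_A$, so the program stays feasible. In line 4 we average at most $2n$ solutions, and for each unfixed $i$ both $h_i=0$ and $h_i=1$ occur among them. □

### 3.2 Rounding

Some level set of $h$ has cut at most $\lambda$, but it may put much of $P$ or $Q$ on the wrong side. We take such a level set at a threshold that is nearly as central as possible. The more central level sets then use up almost the whole budget, and so little length is left around the misplaced vertices that they can be covered cheaply.

**Proposition 3.1** *From a solution of $\mathrm{LP}(\lambda)$ satisfying (4), one can compute in polynomial time at most $|\mathcal L|+n+1$ sets of cut at most $\lambda$ which separate $P$ from $Q$ at cost $O\big((\Gamma+\lambda\log n)\log n\big)$.*

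**Proof:** *The threshold.* Let $C_t=\{i\mid h_i>t\}$, and call $t\in(0,1)$ cheap if $\mathrm{cut}(C_t)\le\lambda$. By (2) and (3),

$$\int_0^1\mathrm{cut}(C_t)\,dt\le\sum_{i<j}w_{ij}d_{ij}\le\lambda,$$

so cheap thresholds exist. Let $\tau$ be the supremum of $\min\{t,1-t\}$ over all of them. By (4), $C_t$ is constant on $(0,\frac1{2n})$ and on $(1-\frac1{2n},1)$, and hence $\tau\ge\frac1{2n}$.

Choose a cheap $t_0$ which is not a value of $h$ and has $\min\{t_0,1-t_0\}\ge\tau/2$. After a reflection we may assume that $t_0\le\frac12$. Then $t_0\ge\frac1{4n}$, and

$$\mathrm{cut}(C_s)>\lambda\qquad\text{for all but finitely many } s \text{ with } 2t_0<s<1-2t_0.\tag{5}$$

Give $C_{t_0}$ the coefficient one, and add four times a certificate of $h$. This costs at most $\lambda+4\Gamma$. Let $i\in P$ and $j\in Q$. No member of $\mathcal L$ contains both, so the certificate separates them if $h_i\ge\frac14$ or $h_j\le\frac34$. If $h_j>\frac34$ and $h_i\le t_0$, they are separated by $C_{t_0}$. In all remaining cases $h_j>\frac34$ and $i$ lies in one of the $O(\log n)$ disjoint sets

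$$Y=\{i\in P\mid t<h_i\le2t\},\qquad t\in\{t_0,2t_0,4t_0,\dots\},\quad t<\tfrac14.$$

It therefore suffices to separate each such $Y$ from $Q\cap C_{3/4}$ at cost $O(\Gamma+\lambda\log n)$, using $\mathcal L$ and at most $|Y|$ further sets of cut at most $\lambda$.

*Local lengths.* Fix $t$ and define

$$\ell_{ij}=d_{ij}-\big|\max\{h_i,3t\}-\max\{h_j,3t\}\big|.$$

These lengths are non-negative by (3). From (2) and (5) we obtain

$$\sum_{i<j}w_{ij}\ell_{ij}\le\lambda-\int_{3t}^1\mathrm{cut}(C_s)\,ds\le\lambda-(1-2t_0-3t)\lambda\le5t\lambda.\tag{6}$$

Let $\mathrm{dist}$ be the shortest-path distance for $\ell$, and let $\mathrm{Ball}(z,\theta)$ denote its closed balls. We claim that

$$z\in Y,\quad \mathrm{dist}(z,j)<t/2\quad\Longrightarrow\quad d_{zj}\le\mathrm{dist}(z,j).\tag{7}$$

We argue by induction along a shortest path from $z$ to $j$. If $i$ is the predecessor of $j$, then $h_i\le h_z+d_{zi}<\frac52t$. If we had $h_j>3t$, then

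$$\ell_{ij}=d_{ij}-(h_j-3t)\ge3t-h_i>t/2,$$

which is impossible. Thus $\ell_{ij}=d_{ij}$, and the triangle inequality for $d$ proves (7).

Put $\rho=t/10$. Call $z\in Y$ dense if $\mathrm{cut}(\mathrm{Ball}(z,\theta))>\lambda$ for all $\theta\in[\rho,2\rho]$, and sparse otherwise.

*Dense vertices.* Let $Z$ be a maximal set of dense vertices with pairwise distances larger than $4\rho$. The balls $\mathrm{Ball}(z,2\rho)$, $z\in Z$, are disjoint. Hence a pair $ij$ is cut by balls of radius at most $2\rho$ around at most two vertices of $Z$, and for each of them only on a set of radii of measure at most $\ell_{ij}$. With (6),

$$|Z|\,\rho\,\lambda\le\sum_{z\in Z}\int_\rho^{2\rho}\mathrm{cut}(\mathrm{Ball}(z,\theta))\,d\theta\le10\,t\lambda,$$

so $|Z|\le100$. Every dense $i$ has $\mathrm{dist}(z,i)\le4\rho<t/2$ for some $z\in Z$. By (3), (7) and $h_z>t$,

$$X_{zi}/h_z\ge1-d_{zi}/h_z\ge\tfrac12 .$$

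Now $X_z/h_z\in\mathcal K$. Taking twice a certificate of this vector for every $z\in Z$ separates all dense vertices from $Q$ at cost $200\,\Gamma$.

*Sparse vertices.* By Lemma 2.1 and (6), the sparse vertices can be covered by at most $|Y|$ sets whose cuts sum to $O(\lambda\log n)$, each contained in $\mathrm{Ball}(z,\rho)$ for a sparse $z$. If one of these sets has cut larger than $\lambda$, replace it by a ball around $z$ with radius in $[\rho,2\rho]$ and cut at most $\lambda$. The new set contains the old one and has a smaller cut. By (3) and (7), on all resulting sets we have $h\le2t+2\rho<\frac34$. So they avoid $C_{3/4}$, and with coefficient one they separate the sparse vertices from $Q\cap C_{3/4}$. □

### 3.3 Arbitrary Cuts

Theorem 2.1 determines an unknown set $A$, up to light errors, by $O(\log n)$ tree edges. Guessing all of them would take quasi-polynomial time. However, separation is a property of pairs of vertices, and so it is enough to guess two intervals at a time.

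**Theorem 3.1** *For every integer $\kappa\ge1$ one can compute in polynomial time a family $\mathcal F_\kappa$ of $n^{O(1)}$ sets with the following property. If $\kappa\le\mathrm{cut}(A)<2\kappa$, then the members of $\mathcal F_\kappa$ of cut at most $\mathrm{cut}(A)$ separate $A$ from $\overline A$ at cost $O(\kappa\log^4n)$.*

**Proof:** *Construction.* For each tree of Theorem 2.1, list the vertices in depth-first preorder, so that every $V_e$ is an interval. Put all sets $V_e$ and $V_e\setminus V_{e'}$ into $\mathcal F_\kappa$.

For every ordered pair $P,Q$ of disjoint intervals, let $\Gamma=2\beta\kappa$, and let $\mathcal L$ consist of the sets $V_e$ of cut at most $\kappa$ which are contained in $P$ or in $Q$. If Separate$(2\kappa)$ fails, skip this pair. Otherwise find by bisection an integer $\lambda\in[\kappa,2\kappa]$ such that Separate$(\lambda)$ succeeds, and either $\lambda=\kappa$ or Separate$(\lambda-1)$ fails. Add its output to $\mathcal F_\kappa$.

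The polytope $\mathcal K$ does not depend on $\lambda$. Thus, for $A$ as in the statement, Lemma 3.1 gives

$$\mathbf 1_A\in\mathcal K\quad\Longrightarrow\quad\text{the pair is not skipped and }\lambda\le\mathrm{cut}(A).\tag{8}$$

*Structure of $A$.* Choose a tree for which the family

$$\mathcal A=\{V_e\mid e=ij,\ \delta_A(i,j)=1\}$$

has total cut at most $2\beta\kappa$. Passing to the complement, we may assume that the root is not in $A$. Then $\mathcal A$ is a laminar family of intervals, and a vertex belongs to $A$ exactly if it lies in an odd number of them.

Call a member of $\mathcal A$ *heavy* if its cut exceeds $\kappa/2$. There are $k\le4\beta$ heavy members. Any other member is called *outer* if it contains a heavy one, and *inner* if not.

Group the outer members according to the collection of heavy members they contain. These collections form a laminar family of non-empty subsets of a $k$-element set, so there are at most $2k$ groups. Each group is a chain. Its *ring* is its largest member minus its smallest one, and has cut at most $\kappa$. A heavy member lying inside the largest member of a group also lies inside the smallest. By laminarity, therefore, no heavy member splits a ring or an inner member.

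Break the vertex order at both ends of every heavy member and at both ends of the two extreme members of every group. This gives at most $10k+1$ *segments*. Every ring is a union of segments, and every inner member lies in a single segment.

Suppose that a segment $I$ lies in no ring. Then each heavy or outer member either contains $I$ or is disjoint from it. Let $a_I\in\{0,1\}$ be the parity of the number of those containing it. We have $\mathbf 1_A=a_I$ on $I$, except possibly on the inner members contained in $I$.

*Separation.* Let $I,J$ be segments outside the rings with $a_I=0$ and $a_J=1$. For $P=I$ and $Q=J$, the inner members contained in $I$ or $J$ form a certificate of $\mathbf 1_A\in\mathcal K$. By (8) and Proposition 3.1, $I$ is separated from $J$ at cost $O(\kappa\log^2n)$ by members of $\mathcal F_\kappa$ of cut at most $\mathrm{cut}(A)$.

Sum these coefficients over the $O(k^2)$ pairs $I,J$. In addition, give coefficient one to all inner members, outer members and rings. The total cost is $O(\kappa\log^4n)$.

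Finally, let $i\notin A$ and $j\in A$, and suppose that no inner member, outer member or ring separates them. Then a heavy member does. Consequently no ring or inner member contains both vertices, and so none contains either of them. The segments $I\ni i$ and $J\ni j$ thus lie outside the rings and have $a_I=0$, $a_J=1$. Hence $i$ and $j$ are separated by the coefficients for the pair $I,J$. □

## 4 Every Cut is a Short Sum of No Heavier Cuts

Theorem 3.1 bounds $\delta_A$ from above. To handle a general balancing function we need a linear identity for $\mathbf 1_A$.

**Definition 4.1** *A **packing** is a family of pairwise disjoint subsets of $V$. A **$\lambda$-block** of a packing is a union of members whose cuts sum to at most $\lambda$.*

A $\lambda$-block has cut at most $\lambda$. The *atoms* of a family of sets are the classes of vertices which none of its members separates. An atom can be much heavier than the sets that define it. The next lemma shows that it can nevertheless be rebuilt from light sets.

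**Lemma 4.1** *Let $\mathcal G$ be a family of sets of cut at most $\lambda$ whose cuts sum to $\omega$. One can compute in polynomial time a list of packings and prices $\pi(U)\ge0$ for the atoms $U$ of $\mathcal G$, with $\sum_U\pi(U)\le4\omega$, such that the following holds. For all $\sigma_U\in\{-1,0,1\}$, the vector $\sum_U\sigma_U\mathbf 1_U$ is a constant plus a signed sum of at most*

$$4+\frac2\lambda\sum_U|\sigma_U|\,\pi(U)$$

*indicator vectors of $\lambda$-blocks.*

**Proof:** Every edge between different atoms is cut by a member of $\mathcal G$, so $\sum_U\mathrm{cut}(U)\le2\omega$. Call an atom light if its cut is at most $\lambda$, and a terminal otherwise. The light atoms form the first packing, and for them we set $\pi(U)=\mathrm{cut}(U)$.

If there are terminals, contract every atom to a vertex and apply Theorem 2.2. Any two atoms are separated by a member of $\mathcal G$, and this member survives the contraction. Hence all cuts of the Gomory-Hu tree have weight at most $\lambda$. We list both sides of each of them as packings with one member.

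For a terminal $U$ and a tree edge $e$ at $U$, let $D_{e,U}$ be the side not containing $U$. Let $\mathrm{bag}(U)$ be the set of light atoms in the bag of $U$. Then

$$\mathbf 1_U=\mathbf 1-\sum_{e\ni U}\mathbf 1_{D_{e,U}}-\sum_{U'\in\mathrm{bag}(U)}\mathbf 1_{U'},\tag{9}$$

and we set $\pi(U)=\lambda\deg(U)+\sum_{U'\in\mathrm{bag}(U)}\mathrm{cut}(U')$. The tree degrees sum to less than twice the number of terminals, and each terminal has cut larger than $\lambda$. This gives $\sum_U\pi(U)\le2\sum_U\mathrm{cut}(U)\le4\omega$.

Insert (9) into $\sum_U\sigma_U\mathbf 1_U$. We obtain $a$ terms of the form $\pm\mathbf 1_{D_{e,U}}$ and occurrences of light atoms of total cut $b$, where $a\lambda+b=\sum_U|\sigma_U|\pi(U)$. Sort these occurrences into four classes, according to their sign and to whether they come from (9). An atom occurs at most once in each class.

Split each class into blocks, opening a new block whenever the next atom does not fit. Two consecutive blocks have total cut larger than $\lambda$, so at most $2b/\lambda+4$ blocks arise altogether. □

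We apply the lemma on all levels of a hierarchy of partitions. The reweighting at the end of the next proof is the device used in [17], and earlier for spanning trees with low crossing number [20].

**Proposition 4.1** *Let $\mathcal F$ be a family of $N\ge2$ sets of cut at most $\lambda$. One can compute in polynomial time a list of packings with the following property. Whenever $\mathcal F$ separates $A$ from $\overline A$ at cost $\mu\lambda$ with $\mu\ge1$, the vector $\mathbf 1_A$ is a constant plus a signed sum of $O(\mu\log n\log N)$ indicator vectors of $\lambda$-blocks.*

**Proof:** *One hierarchy.* Let $v_B=\mathrm{cut}(B)+\lambda/N$. For a probability vector $p$ on $\mathcal F$ define

$$q_B=\Big(p_B+\frac1N\Big)\frac{\lambda}{v_B},\qquad \Delta=\sum_{B\in\mathcal F}q_B\,\delta_B .$$

Then $\sum_Bq_B\,\mathrm{cut}(B)\le2\lambda$, and all non-zero values of $\Delta$ lie in $[\frac1{2N},2N]$. Put $r_l=2N2^{-l}$, $m=\lceil\log_2(4N^2)\rceil$ and $H=\lceil1+2\ln n\rceil$.

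For $1\le l\le m$, the coefficients $q_B/r_l$ fractionally cover the pairs with $\Delta(i,j)\ge r_l$. Greedy weighted set cover is within the factor $H$ of the fractional optimum [5]. It therefore finds a family $\mathcal G_l\subset\mathcal F$ of total cut at most $2H\lambda/r_l$ in which each such pair is separated by some member.

Let $\mathcal P_0=\{V\}$, and let $\mathcal P_l$ be the set of atoms of $\mathcal G_1\cup\dots\cup\mathcal G_l$. These partitions are nested, and the parts of $\mathcal P_l$ have $\Delta$-diameter at most $r_l$. The family defining $\mathcal P_l$ has total cut at most $4H\lambda/r_l$. Lemma 4.1 thus provides packings and prices $\pi_l$ whose sum is at most $16H\lambda/r_l$.

Choose a vertex $x_U$ in every part $U$. For $U\in\mathcal P_l$, let $U^+$ be the part of $\mathcal P_{l-1}$ containing it. Define the *load* of a set $B$ as

$$\Lambda(B)=\sum_{l=1}^m\sum_{U\in\mathcal P_l}\pi_l(U)\,\delta_B(x_U,x_{U^+}).$$

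Since $\Delta(x_U,x_{U^+})\le2r_l$, we have $\sum_Bq_B\Lambda(B)\le32Hm\lambda$. With $\gamma=32Hm$ this reads

$$\sum_{B\in\mathcal F}\Big(p_B+\frac1N\Big)\frac{\Lambda(B)}{v_B}\le\gamma.\tag{10}$$

If $\mathcal F$ separates $A$ from $\overline A$, then every pair with $\delta_A(i,j)=1$ has $\Delta(i,j)\ge\frac1{2N}\ge r_m$. So $\mathbf 1_A$ is constant on the parts of $\mathcal P_m$, and telescoping yields

$$\mathbf 1_A=\mathbf 1_A(x_V)\,\mathbf 1+\sum_{l=1}^m\sum_{U\in\mathcal P_l}\big(\mathbf 1_A(x_U)-\mathbf 1_A(x_{U^+})\big)\mathbf 1_U .$$

By Lemma 4.1, $\mathbf 1_A$ is a constant plus a signed sum of at most

$$4m+2\Lambda(A)/\lambda\tag{11}$$

indicator vectors of $\lambda$-blocks.

*Many hierarchies.* We build $N^2$ hierarchies, with loads $\Lambda_1,\Lambda_2,\dots$, and output all their packings. Put $y_s(B)=\Lambda_s(B)/(N\gamma v_B)$. In round $s$ we choose $p_B$ proportional to $\prod_{s'<s}(1+y_{s'}(B))$.

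By (10), $0\le y_s(B)\le1$ and $\sum_Bp_By_s(B)\le1/N$. The sum of the products over all $B$ therefore grows by a factor of at most $1+1/N$ per round. Using $2^y\le1+y$ on $[0,1]$, we get for every $B\in\mathcal F$

$$2^{\sum_sy_s(B)}\le N(1+1/N)^{N^2}\le e^{2N}.$$

Thus $\sum_sy_s(B)\le3N$, which means that the average of $\Lambda_s(B)$ over $s$ is at most $3\gamma v_B$.

Now let $c_B\in[0,1]$ be coefficients which separate $A$ from $\overline A$ at cost $\mu\lambda$. Then $\delta_A\le\sum_Bc_B\delta_B$, and so $\Lambda_s(A)\le\sum_Bc_B\Lambda_s(B)$. Averaging shows that some $s$ satisfies

$$\Lambda_s(A)\le3\gamma\sum_Bc_Bv_B\le3\gamma(\mu+1)\lambda .$$

As $\gamma=O(\log n\log N)$, the claim follows from (11). □

We can now prove the main result.

**Theorem 4.1** *There is a deterministic polynomial-time algorithm which computes from $G$ alone a list of packings with the following property. For every $A\subset V$,*

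$$\mathbf 1_A=c\,\mathbf 1+\sum_{l=1}^{r}\sigma_l\,\mathbf 1_{B_l},\qquad c\in\mathbb Z,\quad\sigma_l\in\{-1,1\},\quad r\le\alpha=O(\log^6n),\tag{12}$$

*where each $B_l$ is a union of members of one packing whose cuts sum to at most $\mathrm{cut}(A)$.*

**Proof:** Compute $\mathcal F_\kappa$ for every power of two $\kappa\le\sum_{i<j}w_{ij}$, and add $\emptyset$ and $V$ to it. Let $\lambda$ range over $\kappa$ and over all values $\mathrm{cut}(B)\ge\kappa$ with $B\in\mathcal F_\kappa$. For each $\lambda$, apply Proposition 4.1 to the members of $\mathcal F_\kappa$ of cut at most $\lambda$.

For $A=\emptyset$ and $A=V$ there is nothing to prove. Otherwise choose $\kappa$ with $\kappa\le\mathrm{cut}(A)<2\kappa$, and take the largest of the associated values $\lambda$ which does not exceed $\mathrm{cut}(A)$. The members of cut at most $\lambda$ are exactly those of cut at most $\mathrm{cut}(A)$. By Theorem 3.1, Proposition 4.1 applies with $\mu=O(\log^4n)$ and $N=n^{O(1)}$. □

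We call the family $\mathcal D$ of all members of these packings the *dictionary* of $G$. Expanding the blocks in (12) writes $\mathbf 1_A$, up to a constant, as a signed sum of members of $\mathcal D$. Each has cut at most $\mathrm{cut}(A)$, and their cuts sum to at most $\alpha\,\mathrm{cut}(A)$.

## 5 Balanced Cuts under an Exact Budget

The dictionary does not depend on the balancing function or on the budget, so both can be chosen after it has been computed.

**Theorem 5.1** *For every convex balancing function $\hat S$ and every $A$ with $\hat S(A)>0$, there is a $D\in\mathcal D$ with*

$$\mathrm{cut}(D)\le\mathrm{cut}(A)\qquad\text{and}\qquad\frac{\mathrm{cut}(D)}{\hat S(D)}\le\alpha\,\frac{\mathrm{cut}(A)}{\hat S(A)}.$$

**Proof:** Let $D_1,D_2,\dots$ be the members occurring in the expansion of (12). Since $S$ is a seminorm vanishing on constants, $\sum_l\hat S(D_l)\ge\hat S(A)$. On the other hand, $\sum_l\mathrm{cut}(D_l)\le\alpha\,\mathrm{cut}(A)$. The member with the smallest ratio satisfies both inequalities. □

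For submodular functions we can control the balancing term itself.

**Theorem 5.2** *Let $\hat S$ be symmetric and submodular with $\hat S(\emptyset)=0$, given by a value oracle, and let $\lambda\ge0$. A randomized polynomial-time algorithm returns a set $B$ with $\mathrm{cut}(B)\le\lambda$ which, with high probability, satisfies*

$$\hat S(B)\ge\frac1{7\alpha}\max\{\hat S(A)\mid\mathrm{cut}(A)\le\lambda\}.$$

**Proof:** Apply the Lovász extension of $\hat S$ to (12) for an optimal $A$. It follows that some $\lambda$-block has value at least $\hat S(A)/\alpha$.

For a packing $\{D_1,\dots,D_k\}$, the function $J\mapsto\hat S(\bigcup_{j\in J}D_j)$ is non-negative, and it is submodular because the $D_j$ are disjoint. The $\lambda$-blocks are described by the knapsack constraint $\sum_{j\in J}\mathrm{cut}(D_j)\le\lambda$. A non-negative submodular function can be maximized under such a constraint within the factor $\frac15-\epsilon$ in expectation [13]. By repetition one obtains $\frac17$ with exponentially small failure probability. We do this for every packing and return the best block. □

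The same reduction works for any convex balancing function whose knapsack problem can be approximated. An example which need not be submodular is $\hat S(A)=|\langle u,\mathbf 1_A\rangle|$ with $\langle u,\mathbf 1\rangle=0$, where one has to solve two ordinary knapsack problems.

We turn to the hard balanced cut of [11], with the cardinality replaced by an arbitrary submodular balancing function.

**Corollary 5.1** *Let $\hat S$ be as in Theorem 5.2, and let $0<K\le\max_A\hat S(A)/(7\alpha)$. With high probability one finds in polynomial time a set $B$ with*

$$\hat S(B)\ge K\qquad\text{and}\qquad\mathrm{cut}(B)\le\min\{\mathrm{cut}(A)\mid\hat S(A)\ge7\alpha K\}.$$

*In particular, the problem $\min\{\mathrm{cut}(A)\mid\hat S(A)\ge K\}$ is solved exactly whenever one of its minimizers has $\hat S(A)\ge7\alpha K$.*

**Proof:** Let $\lambda^*$ be the minimum on the right-hand side. For every budget $\lambda\ge\lambda^*$, Theorem 5.2 returns a value of at least $K$. For $\lambda=0$ it does not, as $G$ is connected. Bisection finds an integer budget $\lambda$ at which the value $K$ is reached, while it is not reached at $\lambda-1$. Hence $\lambda\le\lambda^*$. □

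Finally, in the *budgeted multicut problem* [7] one is given non-negative demands between pairs of vertices and a budget $\lambda$. The task is to delete edges of total weight at most $\lambda$ so as to disconnect as much demand as possible. Here Theorem 3.1 can be used directly, together with the greedy rule for budgeted coverage [12].

**Theorem 5.3** *Budgeted multicut has a deterministic polynomial-time $O(\log^4n)$-approximation which respects the budget.*

**Proof:** Let $\mathrm{OPT}>0$ be the optimal value. A random union of the components of an optimal solution has cut at most $\lambda$ and separates demand $\mathrm{OPT}/2$ in expectation. Fix such a union $A$ which separates at least this much.

Let $\mathcal F$ consist of the sets of cut at most $\lambda$ in the families $\mathcal F_\kappa$, where $\kappa\le\lambda$ is a power of two. By Theorem 3.1, $\mathcal F$ separates $A$ from $\overline A$ at cost $\mu\lambda$, with $1\le\mu=O(\log^4n)$.

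Repeatedly select the member of $\mathcal F$ with the largest ratio of newly separated demand to cut. Stop when the selected cuts sum to more than $\lambda$ or when nothing more can be gained. As long as less than $\mathrm{OPT}/4$ is separated, more than $\mathrm{OPT}/4$ of the demand across $A$ remains. Averaging with the coefficients $c_B$ then shows that the best ratio is at least $\mathrm{OPT}/(4\mu\lambda)$.

At termination the separated demand is therefore at least $\mathrm{OPT}/(4\mu)$. The boundary of the last selected set is a feasible solution, and so is the union of the boundaries of all earlier ones. One of the two disconnects at least $\mathrm{OPT}/(8\mu)$. □

A constant factor for (1) is not to be expected. With $\hat S(A)=|A||\overline A|$ and budgets $1,2,4,\dots$, it would give a constant-factor approximation of uniform sparsest cut, which a recent preprint [16] shows to be NP-hard. The best exponent of the logarithm in Theorem 4.1 remains open.
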